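\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{Choosing the subsamples in Subagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subagged regressor averages $N$ fits on subsamples of $n$ observations. We ask how these subsamples should be chosen. For half-sampling and $n^{t}\ll N\ll n^{t+1}$, with $t$ any nonnegative integer, we find the smallest expected generalization error up to and including its term of order $1/N$. We also construct one family of subsamples that attains it for all learning algorithms and all distributions at once. For any other fixed sampling fraction, we do the same for $1\ll N\ll n$ and $n\ll N\ll n^{2}$.

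The best family removes from the Monte Carlo error the interactions of order at most $2t+1$ and leaves the others unchanged. Repeated $k$-fold schemes and complementary half-samples are not optimal. Our constructions use elliptic quadrics and pseudorandom graphs without short odd cycles. A companion theorem treats the cross-validation estimate.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm $\Phi$ turns a set $\mathcal{D}_n$ of $n$ i.i.d.\ pairs $(X_i,Y_i)$ with law $\mathbb{P}$ into a predictor $\phi$. In regression, the predictor is judged by its generalization error $\widetilde{R}_n(\phi)=\E[(Y-\phi(X))^2\mid\mathcal{D}_n]$, where $(X,Y)$ is a new observation.

Subagging \cite{BY02} runs $\Phi$ on subsamples of size $m=n(1-p)$ and averages the results. There are too many subsamples to use them all, so one keeps $N$ of them, most often drawn independently. \cite{COR10} describes all such procedures by a single object, the law $\Q$ of the binary vector that marks the training points. This puts $k$-fold, leave-one-out and random subagging in one framework. The bounds of that article depend on $\Q$ essentially through $p$, and its last result is a rule for choosing $p$. The rest of $\Q$ is left free.

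This suggests two questions. \textit{For given $p$ and $N$, how small can the choice of $\Q$ make the expected generalization error? Does the best choice depend on the algorithm and on the unknown distribution?}

A subagged predictor is an incomplete U-statistic. \cite{BLO76} and \cite{LEE82} express the variance of such a statistic through the overlaps of the subsamples, and prove that certain balanced block designs minimize it when they exist. \cite{KZ20} and \cite{MA25} construct efficient designs for U-statistics whose order is small compared with $n$, whereas here the order is proportional to $n$. \cite{SU26} analyse subagging through the Hoeffding decomposition. In resampling, balance of order one or two goes back to \cite{McC69}, \cite{DHS86} and \cite{GHJS90}. In numerical integration, \cite{STE87} and \cite{OWE94} show that Latin hypercubes and randomized orthogonal arrays remove interactions of low order from the Monte Carlo variance.

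With $n$ variables, the classical arrays over a large field need about $n^{2t+1}$ runs to reach order $2t+1$. Binary BCH arrays reach order $2t$ with about $n^t$ runs. Adding the complement of each run gives order $2t+1$, but doubles the contribution of all higher even orders.

Configurations that minimize many energies at once are called universally optimal by \cite{CK07}. \cite{CZ14} and \cite{BDHSS17} study them for codes by linear programming, and our lower bound is an argument of that kind. Such bounds are known to be attained by special codes of particular sizes. Our main contribution is to attain the bound, asymptotically, throughout the range between two consecutive powers of $n$. To our knowledge this is new for $t\geq1$. The case $t=0$ is essentially classical.

Here is the \textbf{main result}. Let $\Ex(\Q)$ be the expected generalization error under $\Q$, minus that obtained with all $\binom nm$ subsamples. Suppose that $N/n^t\to\infty$ and $N/n^{t+1}\to0$. Suppose also that $p=1/2$, or that $t\leq1$ and $p$ stays away from $0$ and $1$. Then the minimum over the laws with at most $N$ atoms is
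\[
\min_{\Q}\Ex(\Q)=\frac1N\Big(\sum_{s=1}^{m}\theta_s\Pr\big(\Bin(s,p)>2t+1\big)+o(\Theta)\Big),
\]
where
\begin{itemize}
\item $\Theta$ is the integrated variance of one fit on $m$ observations,
\item $\theta_s$ is the part of $\Theta$ due to interactions between $s$ observations.
\end{itemize}
Independent subsampling gives the same formula with $0$ in place of $2t+1$. Three features of the result deserve mention.
\begin{itemize}
\item One law, depending only on $n$, $m$ and $N$, attains this value uniformly in $\Phi$ and $\mathbb{P}$. Knowing them, or using unequal weights, gains nothing at this order.
\item No stability or complexity condition is placed on $\Phi$.
\item The gain over independent subsampling comes in steps. For the half-sampled nearest neighbor rule on pure noise, $\Ex$ is divided by $3$ when $1\ll N\ll n$, by $27$ when $n\ll N\ll n^2$, and by $3^{2t+1}$ in general.
\end{itemize}

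Section 2 fixes the notation. Section 3 contains the lower bound, a criterion for attaining it, and the constructions. Section 4 deals with the cross-validation estimate on a fixed data set. Section 5 completes the proof of the main result and says what remains open. The classical facts that we quote are stated in the Appendices.

\section{Main notations}

We keep the formalism of \cite{COR10}. Put $q:=1-p=m/n$. Let $\V$ be the set of \emph{training vectors}, that is, the vectors of $\{0,1\}^n$ with $m$ ones, which we also view as sets. For $v\in\V$, $\phi_v$ is the predictor trained on the observations marked by $v$. The uniform law on $\V$ is $\U$. The integral of $f$ under a law $\Q$ is written $\Q f$.

\begin{definition}[Design]
A design of size $N$ is a probability $\Q$ on $\V$ with at most $N$ atoms, chosen independently of $\mathcal{D}_n$. Its subagged regressor and its excess error are
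\[
\phi^{\Q}:=\E_{V\sim\Q}\,\phi_V,\qquad
\Ex(\Q):=\E\widetilde{R}_n(\phi^{\Q})-\E\widetilde{R}_n(\phi^{\U}).
\]
\end{definition}

Throughout, $p_0\in(0,1/2)$ and an integer $t\geq0$ are fixed, $p\in[p_0,1-p_0]$, and
\[
r:=2t+1 .
\]
The letter $C$ stands for positive constants depending only on $p_0$ and $t$, and $n$ is taken larger than such a constant. \textbf{We say that $\mathcal{H}$ holds} if the loss is quadratic, $Y$ and $\phi_v(X)$ are square integrable, and $\Phi$ ignores the order of its observations.

Under $\mathcal{H}$, the Hoeffding decomposition in $L^2(\mathbb{P}_X)$ reads $\phi_v=\sum_{T\subset v}\phi^T$ (Theorem \ref{A:hoeff}).

\begin{definition}[Variance components]
For $1\leq s\leq m$ and $j\geq0$, let
\[
\theta_s:=\binom ms\E\|\phi^{\{1,\dots,s\}}\|^2,\qquad
\Theta:=\sum_s\theta_s,\qquad
\Theta_j:=\sum_s\theta_s\Pr(\Bin(s,p)>j).
\]
\end{definition}

The mean of $\phi^{\Q}$ does not depend on $\Q$. Two fits sharing $c$ observations have integrated covariance $\sum_s\theta_s\binom cs/\binom ms$. Hence, with $V,V'$ independent of law $\Q$,
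\begin{equation}\label{eq:risk}
\Ex(\Q)=\sum_{s=1}^m\theta_s\big(\rho_s(\Q)-\rho_s(\U)\big),\qquad
\rho_s(\Q):=\E\binom{|V\cap V'|}{s}\Big/\binom ms .
\end{equation}
Note that $\rho_s(\U)=\binom ms/\binom ns\leq q^s$.

\begin{remark}\label{rem:all}
Every nonnegative sequence $(\theta_s)$ occurs. Take fair signs as responses, and predict a linear combination of their elementary symmetric polynomials.
\end{remark}

\begin{example}[Independent subsampling]
Let $\Q$ be the empirical law of $N$ independent uniform vectors. On average over their draw, $N\Ex(\Q)=\sum_s\theta_s(1-\rho_s(\U))=\Theta_0+o(\Theta)$.
\end{example}

\begin{example}[Nearest neighbor rule]
Let $X$ have a density, and let $Y$ be independent of $X$ with variance $1$. Two fits sharing $c$ observations use the same neighbor with probability $c/(2m-c)$, and this is their covariance. So $\Theta=1$ and $\sum_s\theta_sx^s\to x/(2-x)$ on $[0,1)$ as $m\to\infty$. It follows that $\theta_s\to2^{-s}$ and, for fixed $p$, $\Theta_j\to2(p/(1+p))^{j+1}$. For $p=1/2$ we get $\Theta_0/\Theta_r\to3^r$.
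\end{example}

\section{Results for the subagged regressor}

\subsection{Overlap framework}

\subsubsection{Notations and definitions}

The correlation of two training vectors is
\[
g(u,v):=\frac1n\sum_{i=1}^n\frac{(u_i-q)(v_i-q)}{pq}=\frac{|u\cap v|-qm}{pm}\in[-1,1].
\]
Put $M_j(\Q):=\E g(V,V')^j$ and $\mu_j:=M_j(\U)$. Under $\U$, Theorem \ref{A:hyper} gives $\Pr(|g|\geq y)\leq2e^{-2p^2my^2}$. Therefore
\begin{equation}\label{eq:mu}
\mu_{r+1}\leq Cn^{-t-1}.
\end{equation}
Since $r+1$ is even, every design of size $N$ satisfies
\begin{equation}\label{eq:diag}
M_{r+1}(\Q)\geq\lambda(\Q):=\sum_v\Q(v)^2\geq1/N .
\end{equation}

A function $f$ on $\V$ splits into components $f_j\in H_j$ of degree $j$, orthogonal in $L^2(\U)$ (Theorem \ref{A:slice}). The space $H_j$ contains
\[
h_j(v):=\prod_{i=1}^j(v_{2i-1}-v_{2i}).
\]

\begin{definition}[Exchangeable design]
A random design is exchangeable if its law is invariant under the permutations of $\{1,\dots,n\}$.
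\end{definition}

For such a design, $\E\,\Q f=\U f$, and the quadratic form $f\mapsto\Var(\Q f)$ is invariant under permutations. By Theorem \ref{A:slice}, there are numbers $e_j\geq0$ such that
\begin{equation}\label{eq:gain}
\Var(\Q f)=\sum_{j\geq1}e_j\|f_j\|^2\qquad\text{for all }f .
\end{equation}
Independent subsampling has $e_j=1/N$ for all $j$.

\begin{lemma}\label{lem:mom}
For an exchangeable design and $1\leq j\leq r+1$,
\[
0\leq\E M_j(\Q)-\mu_j\leq\max_{1\leq l\leq j}e_l .
\]
For every design, $M_j(\Q)\geq\mu_j$.
\end{lemma}

\textbf{Proof.}
For $\mathbf{i}\in\{1,\dots,n\}^j$, let $f_{\mathbf{i}}(v):=\prod_{l\leq j}\big((v_{i_l}-q)/\sqrt{pq}\big)$. Then
\[
g(u,v)^j=n^{-j}\sum_{\mathbf{i}}f_{\mathbf{i}}(u)f_{\mathbf{i}}(v),
\qquad\text{so}\qquad
\E M_j(\Q)-\mu_j=n^{-j}\sum_{\mathbf{i}}\Var(\Q f_{\mathbf{i}}).
\]
Each $f_{\mathbf{i}}$ has degree at most $j$, and $n^{-j}\sum_{\mathbf{i}}f_{\mathbf{i}}^2=1$. The first claim now follows from (\ref{eq:gain}). For the second, relabel the observations at random, which does not change $M_j$. $\Box$

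\begin{definition}[Defect]
The defect of a design of size $N$ is
\[
\delta_r(\Q):=\sum_{j=1}^rN\big(M_j(\Q)-\mu_j\big)+\big(NM_{r+1}(\Q)-1\big).
\]
\end{definition}

All $r+1$ terms are nonnegative. The first $r$ measure the lack of balance. The last one measures the correlation between distinct training vectors and the inequality of the weights.

\subsubsection{Results}

\begin{theorem}[Lower bound for all designs]\label{th:lower}
Under $\mathcal{H}$, every design of size $N$ satisfies
\[
N\Ex(\Q)\geq\Theta_r-C\frac{N}{n^{t+1}}\,\Theta .
\]
\end{theorem}

\textbf{Proof.}
Write $\beta_s:=\Pr(\Bin(s,p)>r)$. By (\ref{eq:risk}), it is enough to show that
\[
\rho_s(\Q)-\rho_s(\U)\geq\beta_s/N-Cn^{-t-1}\qquad(1\leq s\leq m).
\]
For $s>qm$ this is clear, since $\rho_s(\Q)\geq\lambda(\Q)\geq1/N$ and $\rho_s(\U)\leq q^{qm}$.

Let $s\leq qm$, and put $p_i:=pm/(m-i)\in[p,1)$ for $1\leq i<s$. Define
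\[
z_s(y):=(q+py)\prod_{i=1}^{s-1}(1-p_i+p_iy)=\sum_j\pi_{s,j}\,y^j,\qquad
F_s(y):=\sum_{j>r}\pi_{s,j}\,y^j .
\]
If $c=|u\cap v|$ and $g=g(u,v)$, the factors of $z_s(g)$ are $(c-i)/(m-i)$ for $0\leq i<s$. Thus $z_s(g)=\binom cs/\binom ms$. Moreover, $(\pi_{s,j})_j$ is the law of a sum of $s$ independent Bernoulli variables with means at least $p$. Hence $F_s(1)\geq\beta_s$.

We claim that, at every value $g=g(u,v)$,
\begin{equation}\label{eq:F}
0\leq F_s(g)\leq g^{r+1}.
\end{equation}
The upper bound holds because $|g|\leq1$. For the lower bound there are two cases.
\begin{enumerate}
\item If $c\geq s$, all factors of $z_s$ are nonnegative and increasing between $0$ and $g$. All derivatives of $z_s$ are then nonnegative there. Taylor's formula gives $F_s(g)=z_s^{(r+1)}(y)\,g^{r+1}/(r+1)!\geq0$ for some $y$ in that interval.
\item If $c<s$, then $g$ is a root of one factor. So $z_s(y)=(y-g)\sum_jb_jy^j$ with all $b_j\geq0$, and
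\[
F_s(g)=\sum_{j>r}(b_{j-1}-gb_j)g^j=b_rg^{r+1}\geq0 .
\]
\end{enumerate}
Now split $z_s$ at degree $r$:
\begin{equation}\label{eq:split}
\rho_s(\Q)-\rho_s(\U)=\sum_{j=1}^r\pi_{s,j}\big(M_j(\Q)-\mu_j\big)+\E_{\Q\otimes\Q}F_s(g)-\E_{\U\otimes\U}F_s(g).
\end{equation}
The sum is nonnegative by Lemma \ref{lem:mom}. By (\ref{eq:F}), the first expectation is at least $\lambda(\Q)F_s(1)\geq\beta_s/N$, and the second is at most $\mu_{r+1}$. We conclude with (\ref{eq:mu}). $\Box$

The defect decides whether this bound is attained.

\begin{theorem}[Criterion for optimality]\label{th:crit}
There is a sequence $\varepsilon_n\to0$, depending only on $p_0$ and $t$, with the following property. Under $\mathcal{H}$, every design of size $N\leq n^{t+1}$ satisfies
\[
N\Ex(\Q)\leq\Theta_r+(\delta_r(\Q)+\varepsilon_n)\,\Theta .
\]
Conversely, if $\theta_{r+1}=\Theta=1$, then
\[
N\Ex(\Q)\geq\Theta_r+\delta_r(\Q)/C-CN/n^{t+1}.
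\]
\end{theorem}

\textbf{Proof.}
Let $s\leq qm$. By (\ref{eq:F}), (\ref{eq:diag}) and $F_s(1)\leq1$,
\[
\E_{\Q\otimes\Q}F_s(g)\leq\lambda F_s(1)+M_{r+1}-\lambda\leq\frac{F_s(1)}N+M_{r+1}-\frac1N .
\]
So (\ref{eq:split}) yields $N(\rho_s(\Q)-\rho_s(\U))\leq F_s(1)+\delta_r(\Q)$. Coupling the Bernoulli variables gives
\[
F_s(1)-\beta_s\leq\min\big(s^2/(m-s),\,1-\beta_s\big).
\]
This tends to $0$ uniformly in $s$: use the first term for $s\leq m^{1/3}$ and the second otherwise.

For $s>qm$, put $s':=\lfloor qm\rfloor$. Since $\rho_s$ is nonincreasing in $s$,
\[
N\rho_s(\Q)\leq N\rho_{s'}(\Q)\leq1+\delta_r(\Q)+Nq^{s'} .
\]
Both $Nq^{s'}$ and $1-\beta_s$ tend to $0$ uniformly. The first claim follows from (\ref{eq:risk}).

For the converse, take $s=r+1$. Then
\[
N\Ex(\Q)=\sum_{j=1}^{r+1}\pi_{s,j}N(M_j-\mu_j)\geq\pi_{s,r+1}+\delta_r(\Q)\min_{1\leq j\leq r+1}\pi_{s,j}-N\mu_{r+1}.
\]
Here $\pi_{s,r+1}\geq p^{r+1}=\Theta_r$, and the minimum is at least $(p_0/2)^{r+1}$. $\Box$

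\begin{remark}\label{rem:kfold}
Let $N=o(n^{t+1})$. By Theorem \ref{th:crit} and Remark \ref{rem:all}, a sequence of designs attains the lower bound for all algorithms if and only if $\delta_r\to0$.

In a repeated $k$-fold scheme, each training vector has correlation $-1/(k-1)$ with the $k-1$ others from its partition. Hence $\delta_r\geq(k-1)^{-r}$, however the partitions are chosen. The case $k=2$ covers all designs made of complementary halves, including the extended BCH arrays.
\end{remark}

\subsection{Finite field framework}

\subsubsection{Introduction to the constructions}

We need balance of order $r$ from a constant times $n^t$ training vectors, with almost no correlation between any two of them. The difficult order is the last one, which is odd. It is usually obtained by giving each vector one partner of correlation $-1$, and Remark \ref{rem:kfold} excludes this. We give each vector many partners of small negative correlation instead. The $r$-th powers of these correlations add up to nearly $-1$, while their $(r+1)$-th powers add up to nearly $0$.

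The normalized eigenvalues of a very pseudorandom graph with no closed walk of length $r$ behave in just this way. For half-sampling we use the Cayley graphs of \cite{ALO94} and \cite{AK98}, and reprove the two properties we need. For general $p$ and $r=3$ we use the elliptic quadric of \cite{BOS47}. The passage from vectors over a finite field to random subsets is the usual randomization of an orthogonal array \cite{OWE94}.

\subsubsection{Definitions and notations}

Let $\ell$ be a prime. Let $c_1,\dots,c_n$ be uniform on $\F_\ell\setminus\{0\}$, independent of each other and of all other variables.

\begin{definition}[Balanced system]
An exchangeable sequence $\xi_1,\dots,\xi_n$ of random vectors of $\F_\ell^d$ is an $(r,\eta)$-system of size $\ell^d$ if
\[
\ell^d\Pr(c_1\xi_1+\dots+c_j\xi_j=0)\leq
\begin{cases}
\eta,&1\leq j\leq r,\\
1+\eta,&r<j\leq n.
\end{cases}
\]
\end{definition}

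For $x\in\F_\ell$, we have
\begin{equation}\label{eq:char}
\E\, e^{2\pi ic_1x/\ell}=
\begin{cases}
1,&x=0,\\
-1/(\ell-1),&x\neq0 .
\end{cases}
\end{equation}
Let $w_1,w_2,\dots$ be i.i.d.\ in $\F_\ell^d$. By (\ref{eq:char}), the Fourier coefficients of $c_1w_1$ are
\[
\gamma(a)=\frac{\ell\Pr(\langle a,w_1\rangle=0)-1}{\ell-1}.
\]
Fourier inversion gives, for every $y\in\F_\ell^d$ and $j\geq r+1$,
\begin{equation}\label{eq:fourier}
\ell^d\Pr(c_1w_1+\dots+c_jw_j=y)\leq1+\sum_{a\neq0}\gamma(a)^{r+1}.
\end{equation}

\subsubsection{Main results}

\begin{theorem}[Existence of small systems]\label{th:sys}
\begin{enumerate}
\item For every prime $\ell$, there is a $(1,1/(\ell-1))$-system over $\F_\ell$ of size $\ell$.
\item For every odd prime $\ell$, there is a $(3,3/(\ell-1))$-system over $\F_\ell$ of size at most $\ell^6n$.
\item For $t\geq1$ and every power of two $L\geq16r^2$, there is an $(r,C/L)$-system over $\F_2$ of size at most $L^r(2Ln)^t$.
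\end{enumerate}
\end{theorem}

\textbf{Proof.}

1. Take $\xi_i=1$. Then $c_1\neq0$, and conditioning on $c_2,\dots,c_j$ gives $\Pr(c_1+\dots+c_j=0)\leq1/(\ell-1)$.

2. Let $\nu$ be a non-square of $\F_\ell$. The form $y^2-\nu z^2$ is the norm of $\F_{\ell^2}$. It vanishes only at the origin and takes each nonzero value $\ell+1$ times. Let the $w_i$ be independent and uniform on
\[
\mathcal{O}:=\{(1,y,z,y^2-\nu z^2):y,z\in\F_\ell\}.
\]
Any three distinct points of $\mathcal{O}$ are linearly independent. Indeed, a dependence would put the three pairs $(y,z)$ on a line. Along a line the norm is a polynomial of degree exactly two, so the dependence would contradict Vandermonde's determinant.

Thus $c_1w_1+c_2w_2+c_3w_3=0$ forces $w_1=w_2=w_3$ and $c_1+c_2+c_3=0$. Hence
\begin{equation}\label{eq:three}
\ell^4\Pr(c_1w_1+c_2w_2+c_3w_3=0)\leq1/(\ell-1).
\end{equation}
Next we compute $\gamma(a)$ for $a=(a_1,a_2,a_3,a_4)\neq0$.
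\begin{itemize}
\item If $a_4\neq0$, completing the squares shows that $\langle a,w\rangle=0$ has $1$ or $\ell+1$ solutions in $\mathcal{O}$. The first case occurs for $(\ell-1)\ell^2$ vectors $a$ and gives $\gamma=-1/\ell$. The second gives $\gamma=1/(\ell(\ell-1))$.
\item If $a_4=0$ and $(a_2,a_3)\neq0$, then $\gamma=0$.
\item The remaining $\ell-1$ vectors have $\gamma=-1/(\ell-1)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:four}
\sum_{a\neq0}\gamma(a)^4\leq\frac{\ell-1}{\ell^2}+\frac1{(\ell-1)^4}+\frac1{(\ell-1)^3}\leq\frac2\ell .
\end{equation}
Choose $k$ with $\ell n\leq\ell^k<\ell^2n$. Draw $x_1,\dots,x_n$ without replacement from $\F_\ell^k$, independently of the $w_i$, and put $\xi_i:=(w_i,x_i)$.

The $\xi_i$ are distinct and have first coordinate $1$, so there is no relation with $j\leq2$. For $j\geq3$, condition on everything except $x_1$. The event $\sum_{i\leq j}c_ix_i=0$ then has probability at most $1/(\ell^k-n)\leq\ell^{-k}\ell/(\ell-1)$. By (\ref{eq:three}), (\ref{eq:fourier}) and (\ref{eq:four}),
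\[
\ell^{4+k}\Pr\Big(\sum_{i\leq j}c_i\xi_i=0\Big)\leq
\begin{cases}
\ell/(\ell-1)^2\leq3/(\ell-1),&j=3,\\
(\ell+2)/(\ell-1)=1+3/(\ell-1),&j\geq4 .
\end{cases}
\]

3. Now all $c_i$ equal $1$. In a finite field of characteristic two, viewed as a vector space over $\F_2$, put
\[
b_d(x):=(x,x^3,\dots,x^{2d-1}).
\]
We use the BCH property: the sum of $b_d(x)$ over a nonempty set of at most $2d$ nonzero elements is not zero. Otherwise squaring would make all power sums of orders $1,\dots,2d$ vanish, against Vandermonde's determinant.

Let $K$ be the power of two with $Ln\leq K<2Ln$, and draw $x_1,\dots,x_n$ without replacement from $\F_K\setminus\{0\}$. By the BCH property, $\sum_{i\leq j}b_t(x_i)\neq0$ for $1\leq j\leq2t$.

For $x$ uniform on $\F_K$, Theorem \ref{A:weil} bounds the nontrivial Fourier coefficients of $b_t(x)$ by $2t/\sqrt K$ in absolute value. Given $x_{r+2},\dots,x_n$, the law of $(x_1,\dots,x_{r+1})$ has density at most $(1-n/K)^{-r-1}$ with respect to the uniform law on $\F_K^{r+1}$. By (\ref{eq:fourier}), for $j\geq r+1$,
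\begin{equation}\label{eq:bch}
K^t\Pr\Big(\sum_{i\leq j}b_t(x_i)=0\Big)\leq\Big(1-\frac nK\Big)^{-r-1}\Big(1+\frac{(2t)^{r+1}}K\Big)\leq1+\frac CL .
\end{equation}

It remains to remove order $r$. Split $\F_L$ into $A_0$ and $A_1$ according to the value of $\Tr(y^{2r+1})$, so that $0\in A_0$. Put
\[
w_i:=b_r(y_i)+b_r(z_i)\in\F_L^r,
\]
with $y_i$ uniform on $A_0$ and $z_i$ uniform on $A_1$, all independent and independent of the $x_i$. Since $r$ is odd, some element of $A_1$ occurs an odd number of times among $z_1,\dots,z_r$. So $w_1+\dots+w_r$ is the sum of $b_r$ over a nonempty set of at most $2r$ nonzero elements. It is therefore never zero.

The indicators of $A_0$ and $A_1$ are $\frac12(1\pm(-1)^{\Tr(y^{2r+1})})$. By Theorem \ref{A:weil}, both sets have at least $L/2-r\sqrt L\geq L/4$ elements. By the same theorem, the sum over either set of a nontrivial character evaluated at $b_r(y)$ is at most $2r\sqrt L$ in absolute value. The nontrivial Fourier coefficients of $w_1$ are thus at most $64r^2/L$ in absolute value. By (\ref{eq:fourier}), for $j\geq r+1$,
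\begin{equation}\label{eq:tag}
L^r\Pr(w_1+\dots+w_j=0)\leq1+L^r(64r^2/L)^{r+1}\leq1+C/L .
\end{equation}

Finally, put $\xi_i:=(b_t(x_i),w_i)$. The first component excludes relations with $j\leq2t$, and the second excludes $j=r$. For $j>r$, multiply (\ref{eq:bch}) by (\ref{eq:tag}). $\Box$

We now turn systems into designs whose training sets have exactly $m$ elements.

\begin{theorem}[Balance without inflation]\label{th:design}
Assume that $t\leq1$ or $|m-n/2|\leq1$. For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $p_0$ and $t$, such that the following holds. If $n\geq C_\varepsilon$ and $N\geq C_\varepsilon n^t$, some exchangeable design of size $N$ has
\begin{itemize}
\item $Ne_j\leq\varepsilon$ for $1\leq j\leq r$,
\item $Ne_j\leq1+\varepsilon$ for all $j>r$.
\end{itemize}
\end{theorem}

\textbf{Proof.}
Take an $(r,\eta)$-system of size $N_0=\ell^d$ from Theorem \ref{th:sys}. If $t\leq1$, use a large prime $\ell\geq2/p_0$ and put $q':=\lfloor q\ell\rfloor/\ell$. Otherwise use $\ell=2$ and put $q':=1/2$. There are three steps.

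1. \emph{Binary vectors.} Let $G_1,\dots,G_n$ be independent uniform subsets of $\F_\ell$ with $q'\ell$ elements, independent of the system. For $a\in\F_\ell^d$, define $U_a\in\{0,1\}^n$ by
\[
U_{a,i}:=1\{\langle a,\xi_i\rangle\in G_i\}.
\]
Each $U_a$ has independent Bernoulli$(q')$ coordinates. For this product law, the functions $\chi_T(u):=\prod_{i\in T}\big((u_i-q')/\sqrt{q'(1-q')}\big)$ form an orthonormal basis.

Given the system, the correlation of $U_{a,i}$ and $U_{a',i}$ is $1$ if $\langle a-a',\xi_i\rangle=0$, and $-1/(\ell-1)$ otherwise. Compare with (\ref{eq:char}) and average over $a$ and $a'$. The averages $\bar\chi_T:=N_0^{-1}\sum_a\chi_T(U_a)$ then satisfy
\[
\E\bar\chi_T^2=\Pr\Big(\sum_{i\in T}c_i\xi_i=0\Big).
\]
For $T\neq T'$, integrating over one $G_i$ with $i\in T\triangle T'$ shows that $\E\bar\chi_T\bar\chi_{T'}=0$. Let $\Pi$ be the projection on the $\chi_T$ with $1\leq|T|\leq r$. For every centered function $\tilde f$ on $\{0,1\}^n$, we obtain
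\begin{equation}\label{eq:cube}
N_0\Var\Big(\frac1{N_0}\sum_a\tilde f(U_a)\Big)\leq(1+\eta)\|\tilde f\|^2-\|\Pi\tilde f\|^2 .
\end{equation}

2. \emph{Adjusting the sizes.} Independently for each $a$, turn $U_a$ into $V_a\in\V$ by adding or deleting the required number of indices, chosen uniformly. The empirical law of the $V_a$ is an exchangeable design of size $N_0$, which we call a block. Let $e_j^0$ be its coefficients in (\ref{eq:gain}).

Write $(U,V)$ for any pair $(U_a,V_a)$, and put $\tilde f(U):=\E[h_j(V)\mid U]$. Condition on all the $U_a$ and use (\ref{eq:cube}):
\begin{align*}
N_0e_j^0\|h_j\|^2&=N_0\Var\Big(\frac1{N_0}\sum_a\tilde f(U_a)\Big)+\|h_j\|^2-\|\tilde f\|^2\\
&\leq(1+\eta)\|h_j\|^2-\|\Pi\tilde f\|^2 .
\end{align*}
Here $\|h_j\|^2=\E h_j(V)^2$. In particular, $N_0e_j^0\leq1+\eta$ for all $j$.

Let $j\leq r$. On $\{0,1\}^n$, the polynomial $h_j$ is a combination of the $\chi_T$ with $|T|=j$. So $\|\Pi\tilde f\|^2\geq(\E h_j(U)h_j(V))^2/\E h_j(U)^2$, and
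\[
N_0e_j^0\leq\eta+1-\mathrm{corr}^2\big(h_j(U),h_j(V)\big)\leq\eta+\frac{\E(h_j(U)-h_j(V))^2}{\E h_j(U)^2}.
\]
The denominator is $(2q'(1-q'))^j$. The numerator is at most $8j\Pr(U_1\neq V_1)$, where the subscript denotes the first coordinate. This probability equals $\E\big||U|-m\big|/n\leq|q-q'|+n^{-1/2}$. Hence
\[
N_0e_j^0\leq\eta+C\big(|q-q'|+n^{-1/2}\big)\qquad(j\leq r).
\]
Fix $\ell$, or $L$, so large that the right side is at most $\varepsilon/2$ for all large $n$. Then $N_0/n^t$ is bounded in terms of $\varepsilon$, $p_0$ and $t$.

3. \emph{Any number of vectors.} Write $N=bN_0+N'$ with $0\leq N'<N_0$. Take the empirical law of $b$ independent blocks and $N'$ further independent uniform vectors. Then $N^2e_j=bN_0^2e_j^0+N'$. Both claims follow once $N\geq2N_0/\varepsilon$. $\Box$

\section{Results for the cross-validation estimate}

In this section the data are fixed, and the loss and the algorithm are arbitrary. Let $f(v)$ be the mean loss of $\phi_v$ on the observations outside $v$. Then $\Q f$ is the estimate $\widehat{R}_{CV}^{Out}$ of \cite{COR10}, and $\U f$ is the exhaustive leave-$np$-out estimate. Other choices of $f$ give the subagged prediction at a point, or the share of the votes for a class.

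For one fixed $f$, a design can be lucky: complementary halves integrate exactly any $f$ that changes sign under complementation. So we compare only the designs that are never much worse than independent subsampling. Among these, ours is again the best for every $f$.

\begin{theorem}[Monte Carlo error of cross-validation]\label{th:cv}
For a function $f$ on $\V$, put $W_j(f):=\sum_{l>j}\|f_l\|^2$.
\begin{enumerate}
\item The design of Theorem \ref{th:design} satisfies, for all $f$,
\[
N\,\E(\Q f-\U f)^2\leq W_r(f)+\varepsilon W_0(f).
\]
\item Let $\eta\geq0$. Suppose that an exchangeable design of size $N$ satisfies $N\,\E(\Q f-\U f)^2\leq(1+\eta)W_0(f)$ for all $f$. Then, for all $f$,
\[
N\,\E(\Q f-\U f)^2\geq\Big(1-C\eta-C\frac N{n^{t+1}}\Big)W_r(f).
\]
\end{enumerate}
\end{theorem}

\textbf{Proof.}
The first part follows from (\ref{eq:gain}). For the second, let $\sigma$ be a uniform permutation and put
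\[
\omega_j(u,v):=\E_\sigma[h_j(\sigma u)h_j(\sigma v)]/\|h_j\|^2 .
\]
Then $\omega_j(v,v)=1$. Applying (\ref{eq:gain}) to $h_j$ gives $e_j=\E[(\Q\otimes\Q)\,\omega_j]$. We need a bound on $\omega_j$ that is uniform in $j$.

\begin{lemma}\label{lem:zonal}
For $r<j\leq\min(m,n-m)$ and $u,v\in\V$,
\[
|\omega_j(u,v)|\leq C\big(g(u,v)^{r+1}+n^{-t-1}\big).
\]
\end{lemma}

To prove it, put $k:=\min(m,n-m)$ and $g:=g(u,v)$. Draw $i_1,\dots,i_k$ without replacement from $u$, and independently $i'_1,\dots,i'_k$ without replacement from its complement. The variables $y_l:=v_{i_l}-v_{i'_l}$ are exchangeable, lie in $\{-1,0,1\}$ and have mean $g$. The event $h_j(\sigma u)\neq0$ has probability $\|h_j\|^2$. Conditioning on it gives
\[
\omega_j(u,v)=\E[y_1\cdots y_j].
\]
In particular $|\omega_j|\leq1$, so we may assume that $|g|\leq p_0/2$.

Let $j\leq k/2$ and $I:=\{1,\dots,r+1\}\cup\{j+1,\dots,k\}$, so that $|I|\geq k/2$. By exchangeability, we may replace the factor $y_1\cdots y_{r+1}$ by the mean $S$ of all products of $r+1$ distinct variables indexed by $I$. Thus $|\omega_j|\leq\E|S|$.

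Let $\bar y$ be the mean of $(y_l)_{l\in I}$. The power sum of order $i\geq2$ of these variables is at most $|I|^{i/2}$ in absolute value. Newton's identities therefore give $|S|\leq C(|\bar y|+n^{-1/2})^{r+1}$. Now $\bar y$ is a difference of two means of samples drawn without replacement. So $\E|\bar y-g|^{r+1}\leq Cn^{-t-1}$ by Theorem \ref{A:hyper}, and the bound follows.

Let $j>k/2$. Both $|u\cap v|=m(q+pg)$ and $|v\setminus u|=mp(1-g)$ are at least $\kappa n$, where $\kappa:=p_0^2/2$. Given the previous pairs, each of the first $\lfloor\kappa n/2\rfloor$ pairs $(i_l,i'_l)$ lies inside $v$ with probability at least $\kappa^2/4$. In that case $y_l=0$. So $|\omega_j|$ is exponentially small in $n$, and the lemma is proved.

Apply the lemma off the diagonal and use (\ref{eq:diag}). For $j>r$,
\begin{align*}
(\Q\otimes\Q)\,\omega_j&\geq\lambda-C(M_{r+1}-\lambda)-Cn^{-t-1}\\
&\geq1/N-C(M_{r+1}-1/N)-Cn^{-t-1}.
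\end{align*}
By assumption, every $e_l$ is at most $(1+\eta)/N$. Lemma \ref{lem:mom} and (\ref{eq:mu}) then give $\E M_{r+1}-1/N\leq\eta/N+Cn^{-t-1}$. Hence $Ne_j\geq1-C\eta-CN/n^{t+1}$ for all $j>r$, and (\ref{eq:gain}) concludes. $\Box$

\section{Results for the design selection}

We return to the generalization error. Here the design need not be random.

\begin{theorem}[One design for all algorithms]\label{th:main}
Assume that $t\leq1$ or $|m-n/2|\leq1$. For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $p_0$ and $t$, with the following property. Whenever
\[
C_\varepsilon n^t\leq N\leq n^{t+1}/C_\varepsilon ,
\]
there is a deterministic design $\Q^\star$ of size $N$ such that, for all $\Phi$ and $\mathbb{P}$ satisfying $\mathcal{H}$,
\[
\frac{\Theta_r-\varepsilon\Theta}N\leq\min_{\Q\text{ of size }N}\Ex(\Q)\leq\Ex(\Q^\star)\leq\frac{\Theta_r+\varepsilon\Theta}N .
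\]
\end{theorem}

\textbf{Proof.}
The first inequality is Theorem \ref{th:lower}. The condition on $N$ forces $n\geq C_\varepsilon^2$, so we may take $n$ as large as we need. Apply Theorem \ref{th:design} with $\varepsilon':=\varepsilon/(4r+4)$. By Lemma \ref{lem:mom} and (\ref{eq:mu}), the resulting random design has
\[
\E\,\delta_r(\Q)\leq(r+1)\varepsilon'+N\mu_{r+1}\leq\varepsilon/2
\]
when $C_\varepsilon$ is large. Some realization $\Q^\star$ thus has $\delta_r(\Q^\star)\leq\varepsilon/2$. The defect involves neither $\Phi$ nor $\mathbb{P}$, so Theorem \ref{th:crit} gives the last inequality for all of them. $\Box$

\begin{remark}
\begin{enumerate}
\item The defect is computed from the pairwise overlaps. A design can therefore be drawn and checked before any data are seen.
\item Suppose that each fit also uses an independent random seed, as a randomized tree does. Define the $\theta_s$ from the algorithm averaged over its seed, and let $\tau$ be the mean integrated variance due to the seed. The error increases by $\tau\lambda(\Q)$. Since $1\leq N\lambda(\Q)\leq1+\delta_r(\Q)$, the same designs remain optimal.
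\end{enumerate}
\end{remark}

To sum up, between two consecutive powers of $n$, one choice of half-samples is asymptotically the best for every algorithm, and each further power of $n$ removes two more orders of interaction. The same holds for every fixed sampling fraction as long as $N\ll n^2$. The constants $C_\varepsilon$ given by our proofs are large, and we have not tried to reduce them.

Two cases remain open. When $N$ is of the exact order $n^t$, our bounds only place the optimum between two consecutive steps. When $p\neq1/2$ and $t\geq2$, Theorem \ref{th:lower} still holds, but we have no matching design. Our method would need systems of size $O(n^t)$ over a large field, which is an approximate form of the problem on nonbinary codes of fixed distance studied in \cite{YD04}. Is the lower bound attained there too, or is half-sampling special?

\section{Appendices}

We state here the classical results used above.

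\begin{theorem}[Hoeffding \cite{HOE48}]\label{A:hoeff}
Let $Z_1,\dots,Z_n$ be i.i.d. For $v\in\V$, let $\phi_v$ be a fixed symmetric, square integrable function of $(Z_i)_{i\in v}$, with values in a separable Hilbert space. Then $\phi_v=\sum_{T\subset v}\phi^T$. Here $\phi^\emptyset$ is the mean, $\phi^T$ is a function of $(Z_i)_{i\in T}$ whose form depends only on $|T|$, and $\E\langle\phi^T,\phi^{T'}\rangle=0$ for $T\neq T'$.
\end{theorem}

The Hilbert space version follows from the real one by taking coordinates.

\begin{theorem}[Hoeffding \cite{HOE63}]\label{A:hyper}
Let $\bar y$ be the mean of $k$ draws without replacement from a finite population in $[0,1]$. Then $\Pr(|\bar y-\E\bar y|\geq x)\leq2e^{-2kx^2}$ for all $x>0$.
\end{theorem}

\begin{theorem}[See \cite{DIA88}, \cite{FIL16}]\label{A:slice}
The space $L^2(\U)$ is the orthogonal sum of subspaces $H_j$, $0\leq j\leq\min(m,n-m)$, such that $H_0\oplus\dots\oplus H_j$ consists of the polynomials of degree at most $j$, and $h_j\in H_j$. These subspaces are irreducible and pairwise non-isomorphic representations of the symmetric group. Consequently, by Schur's lemma, every invariant quadratic form is a linear combination of the forms $\|f_j\|^2$.
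\end{theorem}

\begin{theorem}[Weil; Carlitz and Uchiyama \cite{CU57}]\label{A:weil}
Let $K$ be a power of two, and let $\Tr$ be the trace from $\F_K$ to $\F_2$. If $P\in\F_K[x]$ has odd degree $D$, then
\[
\Big|\sum_{x\in\F_K}(-1)^{\Tr P(x)}\Big|\leq(D-1)\sqrt K .
\]
\end{theorem}

\end{document}
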